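# The algorithmic threshold for random dense energy functions with many labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study MAP estimation on an arbitrary weighted graph with $S$ sites and $L$ labels, when the second order potentials are independent centered Gaussians and both $S$ and $L$ are large. We show that the expected optimum is asymptotically $\sqrt{2\ln L}\,\Phi$, where $\Phi$ is a maximum over fractional orientations of the graph. A greedy sweep in the best order reaches $\sqrt{2\ln L}\,\Gamma$, where $\Gamma$ is the same maximum over acyclic orientations. Our main result is that on every dense graph no stable algorithm has asymptotically larger expected energy. Stable means that the mean squared operator norm of the algorithm's Jacobian is $o(S)$. We also prove that an easily computed order attains a fraction $2\sqrt2/3-o(1)\approx 0.943$ of the optimum on every graph that is dense or has growing minimum degree. On complete graphs and dense random graphs this fraction is the best possible for stable algorithms.

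## 1. Introduction

Labeling problems with many labels and highly connected graphs are usually attacked by iterative methods whose guarantees are far weaker than their observed performance. Leordeanu and Hebert (2006) combined a power iteration with an annealed ascent and proved that the result is within a factor $L$ of the optimum. They tested it on randomly generated energies, varying the connectedness and the number of labels, and asked for tighter bounds. For worst-case potentials little improvement is possible, since beating the ratio $O(\ln L/L)$ is as hard as Unique Games (Khot, Kindler, Mossel and O'Donnell, 2007). We therefore ask what can be achieved on random energies, and how the answer depends on the graph.

For binary and spherical variables this is the optimization problem for mean-field spin glasses. The best known algorithms are due to Subag (2021), Montanari (2019) and El Alaoui, Montanari and Sellke (2021). Huang and Sellke (2022; 2023) introduced the branching overlap gap property and obtained sharp thresholds for Lipschitz algorithms, including for spherical models with several species. Huang, Sellke and Sun (2026) treat projection pursuit. Our use of many correlated copies of the input comes from this line of work.

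The constant $2\sqrt2/3$ is known from problems with a homogeneous structure. Gamarnik and Li (2018) obtained it with a greedy method for the largest average submatrix. It is optimal among online algorithms for that problem (Bhamidi, Gamarnik and Gong, 2025) and for aligning dense random graphs (Du, Gong and Huang, 2025). For hierarchical energies, Addario-Berry and Maillard (2020) found the threshold in a query model.

We consider arbitrary weighted graphs, and algorithms that may read all the potentials at once. We compute the optimum (Section 3) and give a guarantee for a greedy sweep that is independent of the graph (Section 4). We then show that on a dense graph the best sweep is exactly as good as the best stable algorithm (Sections 5 and 6). The upper bound holds for all large $L$, including $L$ comparable to $S$. The matching stable algorithm needs $\ln L=S^{o(1)}$. As far as we know, neither this threshold nor the graph independent guarantee was known.

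## 2. Problem Formulation

The graph is given by symmetric weights $w_{ij}\in[0,1]$ with $w_{ii}=0$. We call it *dense* if $W=\sum_{i<j}w_{ij}\ge cS^2$ for a fixed $c>0$. For $i<j$ and labels $a,b$, let $g_{ia;jb}=g_{jb;ia}$ be independent standard Gaussians, and put $Q_{ia;jb}=\sqrt{w_{ij}}\,g_{ia;jb}$. The energy is

$$E(x)=\tfrac12x^TQx,\qquad x_{ia}\ge0,\quad \sum_a x_{ia}=1. \tag{1}$$

We identify a labeling $\sigma$ with its indicator vector. If each $\sigma_i$ is drawn independently from $x_i$, its mean energy is $E(x)$. Thus the maximum $E_{opt}$ is attained at a labeling. Since the potentials are centered, $E$ measures the gain over a blind guess.

Let $L\ge2$, let $\mu$ be the expected maximum of $L$ independent standard Gaussians, and write

$$\Lambda=\sqrt{2\ln L},\qquad U=\Lambda S^{3/2}.$$

Then $\mu\le\Lambda$, and $\mu/\Lambda\to1$ as $L\to\infty$. First order potentials of size $o(\Lambda\sqrt S)$ change every energy by $o(U)$, so we omit them.

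A *fractional orientation* splits each weight $w_{ij}$ between $i$ and $j$. Let $\ell_i$ be the total received by site $i$. An ordering of the sites gives the special case in which each edge goes to its later endpoint, so that $i$ receives $b_i=\sum_{j\text{ before }i}w_{ij}$. Define

$$\Phi=\max_{\text{fractional orientations}}\sum_i\sqrt{\ell_i},\qquad \Gamma=\max_{\text{orderings}}\sum_i\sqrt{b_i}. \tag{2}$$

An algorithm is a locally Lipschitz map $A$ from $g$ to vectors $x$ as in (1). It may depend on $w$ in any way. We call it **$\kappa$-stable** if

$$\mathbb E\,\|\nabla A(g)\|_{op}^2\le\kappa S.$$

A randomized algorithm must satisfy this for every value of its seed. Every $K$-Lipschitz algorithm is $K^2/S$-stable, so the condition extends the one used by Huang and Sellke.

We use three standard facts (Boucheron, Lugosi and Massart, 2013; Chatterjee, 2005).

- *Sudakov–Fernique.* If two Gaussian families satisfy $\mathbb EX_s=\mathbb EY_s$ and $\mathrm{Var}(X_s-X_t)\le \mathrm{Var}(Y_s-Y_t)$ for all $s,t$, then $\mathbb E\sup X_s\le\mathbb E\sup Y_s$.
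- *Concentration.* A $\sqrt v$-Lipschitz function $f$ of standard Gaussians satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2v/2}$. This covers a maximum of jointly Gaussian variables of variance at most $v$.
- *Poincaré.* A function $f$ of standard Gaussians satisfies $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$.

## 3. Global Optimum of the Energy

We start by locating the optimum. Since $\sqrt\ell=\inf_{s>0}(s/2+\ell/2s)$, the minimax theorem gives

$$\Phi=\inf_{s_1,\dots,s_S>0}\Big[\sum_i\frac{s_i}2+\sum_{i<j}\frac{w_{ij}}{2\min(s_i,s_j)}\Big]. \tag{3}$$

If the sites are ordered so that $s_i$ is nonincreasing, the bracket equals $\sum_i(s_i/2+b_i/2s_i)$.

**Theorem 1:** *For all $w$, $S$ and $L$, we have $\mu\Phi\le\mathbb EE_{opt}\le\Lambda\Phi$.*

**Proof:** Take an optimal fractional orientation and let $Y_\sigma=\sum_i\sqrt{\ell_i}\,z_{i\sigma_i}$, with independent standard Gaussians $z_{ia}$. Suppose $\sigma$ and $\tau$ differ exactly on the set $C$. Then $\mathrm{Var}(E(\sigma)-E(\tau))$ is twice the weight of the edges meeting $C$. This is at least $2\sum_{i\in C}\ell_i=\mathrm{Var}(Y_\sigma-Y_\tau)$. Sudakov–Fernique gives $\mathbb EE_{opt}\ge\mathbb E\max Y_\sigma=\mu\Phi$.

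For the upper bound we use the nested moment argument familiar from the generalized random energy model (Derrida, 1985; Bolthausen and Kistler, 2006). Number the sites so that $s_1\ge\dots\ge s_S$, and put $\beta_k=\Lambda/s_k$. Define

$$h_k=\sum_{i<k}Q_{i\sigma_i;k\sigma_k},\qquad M_k=\max_{\sigma_{k+1},\dots,\sigma_S}\sum_{j>k}h_j,\qquad \psi_k(\beta)=\max_{\sigma_1,\dots,\sigma_k}\frac1\beta\ln\mathbb Ee^{\beta M_k}.$$

We have $M_{k-1}=\max_{\sigma_k}(h_k+M_k)$. The variables $h_k$ and $M_k$ use different edges and are independent. Bounding the maximum by a sum,

$$\psi_{k-1}(\beta_k)\le\frac{\ln L}{\beta_k}+\frac{\beta_kb_k}2+\psi_k(\beta_k).$$

The functions $\psi_k$ and the sequence $\beta_k$ are nondecreasing, and $\psi_S=0$. Therefore

$$\mathbb EE_{opt}\le\psi_0(\beta_1)\le\Lambda\sum_k\Big(\frac{s_k}2+\frac{b_k}{2s_k}\Big),$$

and (3) finishes the proof. ∎

## 4. Graph Independent Lower Bound

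We now show that one sweep comes close to the optimum if the sites are visited in the smallest-last order of Matula and Beck (1983). The algorithm is:

1. Repeatedly delete a site of minimum weighted degree from the remaining graph.
2. Visit the sites in the reverse order of deletion.
3. Give site $i$ the label $a$ that maximizes $\sum_{j\text{ before }i}Q_{ia;j\sigma_j}$.

It takes $O(S^2L)$ operations and reads only $L$ of the $L^2$ potentials on each edge.

For any fixed order, the $L$ sums in step 3 are independent Gaussians of variance $b_i$, independent of all earlier steps. The energy $E_{sweep}$ is the sum of their maxima, so

$$\mathbb EE_{sweep}=\mu\sum_i\sqrt{b_i}. \tag{4}$$

It remains to compare this sum with $\Phi$.

**Inequality 1:** *The smallest-last order satisfies $\sum_i\sqrt{b_i+1}\ge\frac{2\sqrt2}3\Phi$.*

**Proof:** The number $b_i$ is the degree of $i$ when it is deleted. Put $f_i=b_i+1$, and let $c_i$ be the largest $f_j$ among the sites deleted no later than $i$. The sites sharing a value $c_i=c$ are deleted consecutively, and we call them a shell. The first site of the shell has $f_i=c$.

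Fix a shell and $0<y\le c$. Consider a maximal run of consecutively deleted sites of the shell with $f_i<y$. The site $j$ deleted just before the run has $f_j\ge y$. At that moment all degrees were at least $y-1$, so after deleting $j$ they are at least $y-2$.

The sum of $b_i$ over the run is the weight of the remaining edges that meet the run. It is therefore at least $(y-2)/2$ times the length of the run. Adding over the runs,

$$\sum_{i\in\text{shell}:\,f_i<y}(2f_i-y)\ge0.$$

Multiply by $\frac12y^{-3/2}$ and integrate over $0<y\le c$. Since

$$\int_f^c(2f-y)\,\tfrac12y^{-3/2}\,dy=3\sqrt f-\frac{c+2f}{\sqrt c},$$

adding over the shells gives $3\sum_i\sqrt{f_i}\ge\sum_i(c_i+2f_i)/\sqrt{c_i}$.

The numbers $s_i=\sqrt{c_i/2}$ are nonincreasing along the sweep. Using them in (3),

$$\Phi\le\sum_i\frac{c_i+2b_i}{2\sqrt{2c_i}}\le\frac3{2\sqrt2}\sum_i\sqrt{f_i}. \qquad ∎$$

**Theorem 2:** *For all $w$, $S$ and $L$, the smallest-last sweep satisfies*

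$$\mathbb EE_{sweep}\ge\mu\Big(\frac{2\sqrt2}3\Phi-S\Big).$$

*If $L\to\infty$ and $\Phi/S\to\infty$, then $E_{sweep}\ge(2\sqrt2/3-o(1))E_{opt}$ with probability tending to one. The condition on $\Phi$ holds for dense graphs with $S\to\infty$, and whenever the minimum weighted degree tends to infinity.*

**Proof:** The first claim follows from (4), Inequality 1 and $\sqrt{b+1}\le\sqrt b+1$.

Both energies have variance at most $W$. For $E_{opt}$ this is concentration, and for $E_{sweep}$ we add the variances of the independent maxima. Since $\ell_i\le S$, we have $W\le\sqrt S\,\Phi$, so $W/\Phi^2\to0$. Chebyshev's inequality and Theorem 1 give the second claim.

The bound $\Phi\ge W/\sqrt S$ covers dense graphs. Splitting every edge equally covers growing minimum degree. ∎

## 5. Upper Bound for Stable Algorithms

By (4), the best order reaches $\mu\Gamma$. We show that no stable algorithm does substantially better.

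**Theorem 3:** *For every $\varepsilon>0$ there are $\kappa>0$, $S_0$ and $L_0$ with the following property. For all $S\ge S_0$, $L\ge L_0$ and $w$, every $\kappa$-stable algorithm satisfies*

$$\mathbb E\,E(A(g))\le\Lambda\Gamma+\varepsilon U.$$

The idea is to extract an ordering from the algorithm. We reveal the potentials gradually and order the sites by the time at which their final label becomes predictable. From its predecessors, a site gains no more than it would in a sweep. This part holds for every algorithm. Stability is needed only to show that sites which become predictable together gain little from each other.

### 5.1. Two Gaussian inequalities

**Inequality 2:** *Let $(X_s)_{s\in\mathcal S}$ be a finite family with $\mathbb Ee^{tX_s}\le e^{t^2v_s/2}$ for all real $t$. For any random index $I$, however it depends on the family,*

$$\mathbb EX_I\le2\sqrt{\mathbb Ev_I\cdot\ln(2|\mathcal S|)}.$$

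**Proof:** We may ignore indices with $v_s=0$. The hypothesis gives $\mathbb Ee^{X_s^2/4v_s}\le\sqrt2$. By Jensen's inequality, $\mathbb E\max_sX_s^2/v_s\le4\ln(2|\mathcal S|)$. Now apply Cauchy–Schwarz. ∎

**Inequality 3:** *Let $u$ range over the nonnegative vectors with $\sum_au_{ia}\le1$ for all $i$ and $\|u\|_2\le r$. Then*

$$\mathbb E\sup_u\big(E(u)-\sqrt2\,r\Lambda\|u\|_1\big)\le rS.$$

*The same holds if the variances of the potentials are reduced.*

**Proof:** We have

$$\mathrm{Var}(E(u)-E(v))\le\tfrac12\|u\otimes u-v\otimes v\|_2^2\le2r^2\|u-v\|_2^2.$$

By Sudakov–Fernique we may replace $E(u)$ with $\sqrt2\,r\langle z,u\rangle$, where $z$ is standard Gaussian. The supremum is then at most $\sqrt2\,r\sum_{ia}(z_{ia}-\Lambda)_+$. Each term of this sum has mean at most $1/(L\sqrt{2\pi})$. ∎

### 5.2. Ordering the sites

Fix the seed of the algorithm. Let $x=A(g)$ and draw the labels $\sigma_i$ independently from $x_i$. It suffices to bound $\mathbb EE(\sigma)$.

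Write $g=g(1)$, where $g(t)$ is a standard Brownian motion, and let $m(t)$ be the conditional expectation of $x$ given the path up to time $t$. Thus $m_{ia}(t)$ is the conditional probability that $\sigma_i=a$. The function $\mathbb E\|m(t)\|_2^2$ is continuous, nondecreasing and at most $S$.

Fix an integer $D$ and put $\delta=1/D$. We can choose times $0=t_0\le\dots\le t_D=1$ such that the vectors $m^d=m(t_d)$ satisfy

$$\mathbb E\|m^d-m^{d-1}\|_2^2\le\delta S.$$

Let $\mathcal F_d$ be the information available at time $t_d$. Stability has two consequences:

$$\mathbb E\|\mathrm{Cov}(\sigma\mid\mathcal F_d)\|_{op}\le\kappa S+1, \tag{5}$$

$$\Pr\big(\|m^d-m^{d-1}\|_2>2\sqrt{\delta S}\big)\le4\kappa/\delta. \tag{6}$$

For (5), let $v$ be a unit vector. Poincaré gives $\mathrm{Var}(\langle v,x\rangle\mid\mathcal F_d)\le\mathbb E(\|\nabla A\|_{op}^2\mid\mathcal F_d)$. Drawing $\sigma$ from $x$ adds variance at most $\sum x_{ia}v_{ia}^2\le1$.

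For (6), view $x$ as a function of the normalized Brownian increments. Its Jacobian has norm $\|\nabla A\|_{op}$. Conditional expectation does not increase the mean square of this norm. Poincaré therefore gives $\mathrm{Var}\|m^d-m^{d-1}\|_2\le4\kappa S$, and Chebyshev's inequality applies.

Next we choose what counts as predictable. Fix $\gamma\in(0,1)$. For $0<\theta\le\delta$ define

$$R=\lceil(D+1)/\theta\rceil,\qquad k=\lceil R/\gamma\rceil,\qquad\theta'=\gamma/k<\theta.$$

Start from $\theta=\delta$ and repeatedly replace $\theta$ with $\theta'$. The intervals $[\theta',\theta)$ are disjoint, so one of the first $\lceil(D+1)/\gamma\rceil$ values satisfies

$$\sum_{d=0}^D\mathbb E\,\#\{i:\theta'\le m^d_{i\sigma_i}<\theta\}\le\gamma S. \tag{7}$$

Fix this $\theta$. Both $R$ and $k$ are bounded in terms of $D$ and $\gamma$. Below, $O(\cdot)$ hides absolute constants. The symbol $o(1)$ denotes a quantity that tends to zero with $\kappa+1/S+1/L$, for fixed $D$ and $\gamma$, uniformly in $A$ and $w$.

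For $0\le d\le D$, let the *list* $\mathcal L_d$ consist of the pairs $(i,a)$ with $m^e_{ia}\ge\theta$ for some $e\le d$. It is determined by $\mathcal F_d$ and has at most $R$ labels per site. Let $\mathcal L_{-1}$ be empty and let $\mathcal L_{D+1}$ contain all pairs. The *levels*

$$B_d=\{i:(i,\sigma_i)\in\mathcal L_d\setminus\mathcal L_{d-1}\},\qquad0\le d\le D+1,$$

partition the sites. Write $B_{<d}$ for the union of the earlier levels. Then

$$E(\sigma)=\sum_{d=1}^{D+1}X_d+\sum_{d=0}^{D+1}Y_d,$$

where $X_d$ is the energy between $B_d$ and $B_{<d}$, and $Y_d$ is the energy inside $B_d$.

### 5.3. Energy between levels

**Inequality 4:** *For $1\le d\le D+1$,*

$$\mathbb EX_d\le\Lambda\,\mathbb E\sum_{i\in B_d}\Big(\sum_{j\in B_{<d}}w_{ij}\Big)^{1/2}+\big(O(\sqrt\gamma)+o(1)\big)U.$$

**Proof:** Given $\mathcal F_{d-1}$, run the rest of the experiment $k$ times independently. This gives copies $(g^1,\sigma^1),\dots,(g^k,\sigma^k)$ that share the list $\mathcal L_{d-1}$. Unconditionally the arrays $g^r$ are jointly Gaussian, and entries with different indices are independent, also across copies.

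Call a site $i$ in level $d$ of copy $r$ *exceptional* if $m^{d-1}_{i\sigma_i^r}\ge\theta'$, or if another copy gives $i$ the same label. Every site in level $d$ has $m^{d-1}_{i\sigma_i^r}<\theta$. By (7) and conditional independence, a copy has at most $\gamma S+k\theta'S=2\gamma S$ exceptional sites on average.

The energy between the exceptional set $C$ and $B_{<d}$ is one of at most $(3L)^S$ Gaussian sums, and that sum has variance at most $|C|S$. By Inequality 2 its expectation is at most $O(\sqrt\gamma)U$.

For the remaining sites, define a *pattern* to consist of:

- a list with at most $R$ labels per site;
- for each copy $r$, two disjoint sets of sites $P_r$ and $N_r$;
- a listed label $\tau^r_j$ for each $j\in P_r$.

There are at most $(L+1)^{RS}(R+2)^{kS}$ patterns. For a pattern $p$ let

$$M_p=\max\ \sum_{r=1}^k\sum_{i\in N_r}\sum_{j\in P_r}\sqrt{w_{ij}}\;g^r_{ia_i^r;\,j\tau_j^r}.$$

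The maximum is over unlisted labels $a_i^r$ that, at each site, differ between copies. We discard patterns that admit no such labels. Dropping the restrictions gives

$$\mathbb EM_p\le\Lambda\sum_r\sum_{i\in N_r}\Big(\sum_{j\in P_r}w_{ij}\Big)^{1/2}. \tag{8}$$

Each index in the sum defining $M_p$ contains exactly one unlisted pair $(i,a)$, and only one copy uses that pair. Hence all the indices are distinct, and the sum has variance at most $kS^2$. By concentration, $M_p-\mathbb EM_p$ satisfies the hypothesis of Inequality 2 with $v_p=kS^2$.

Now select the pattern given by the list $\mathcal L_{d-1}$, the sets $P_r=B^r_{<d}$ with their labels, and the nonexceptional parts $N_r$ of the levels $B^r_d$. The remaining energy of the $k$ copies is at most $M_p$. By Inequality 2, its expected excess over the right side of (8), per copy, is at most

$$\frac2k\sqrt{kS^2\big(\ln2+RS\ln(L+1)+kS\ln(R+2)\big)}.$$

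Since $R/k\le\gamma$, this is $(O(\sqrt\gamma)+o(1))U$. All copies have the law of the original experiment, which proves the claim. ∎

### 5.4. Energy inside a level

**Inequality 5:** *For $0\le d\le D+1$,*

$$\mathbb EY_d\le3\sqrt{2\delta S}\,\Lambda\,\mathbb E|B_d|+\big(O(\sqrt\gamma)+o(1)\big)U.$$

**Proof:** Let $y$ be the indicator vector $\sigma$ restricted to $\mathcal L_d\setminus\mathcal L_{d-1}$, so that $Y_d=E(y)$. Put $r=3\sqrt{\delta S}$, and note that $rS=o(U)$.

For $d=0$ the list is deterministic, and $y$ takes at most $(R+1)^S$ values. Inequality 2 gives $\mathbb EY_0\le o(U)$.

For $d=D+1$, let $u$ be the restriction of $x=m^D$ to the pairs outside $\mathcal L_D$. Then $\mathbb E(Y_d\mid\mathcal F_D)=E(u)$. Also $\|u\|_2^2\le\theta S\le r^2$ and $\mathbb E\|u\|_1=\mathbb E|B_d|$. Inequality 3 gives the claim.

Now let $1\le d\le D$. Write $E=E'+E''$, where $E'$ uses the array $g(t_d)$ and $E''$ uses the later increment. Given $\mathcal F_d$, the vector $y$ takes at most $(R+1)^S$ values, and the increment is a fresh Gaussian array. Inequality 2 gives $\mathbb EE''(y)\le o(U)$.

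Let $u=\mathbb E(y\mid\mathcal F_d)$, and let $v$ be the difference of two conditionally independent copies of $y$. Since $E'$ is a quadratic form determined by $\mathcal F_d$,

$$\mathbb EE'(y)=\mathbb EE'(u)+\tfrac12\mathbb EE'(v). \tag{9}$$

To bound the last term, take $k$ conditionally independent copies $v^1,\dots,v^k$ of $v$. The tuple belongs to a fixed set of size at most $(L+1)^{RS}(R+1)^{2kS}$. For each fixed tuple, $\frac1k\sum_hE'(v^h)$ is a centered Gaussian with variance at most

$$\frac1{2k^2}\sum_{h,h'}\langle v^h,v^{h'}\rangle^2.$$

A term with $h=h'$ is at most $4S^2$. For $h\ne h'$ its conditional mean is

$$4\|\mathrm{Cov}(y\mid\mathcal F_d)\|_F^2\le4S\|\mathrm{Cov}(\sigma\mid\mathcal F_d)\|_{op}.$$

By (5), the variance bound has mean at most $2S^2(1/k+\kappa+1/S)$. Inequality 2 and $R/k\le\gamma$ give

$$\mathbb EE'(v)\le\big(O(\sqrt\gamma)+o(1)\big)U.$$

It remains to bound $\mathbb EE'(u)$. The vector $u$ is $m^d$ restricted to coordinates where $m^{d-1}<\theta$. Thus $\|u\|_2\le\|m^d-m^{d-1}\|_2+\sqrt{\theta S}$. By (6), $\|u\|_2\le r$ except with probability $4\kappa/\delta$.

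When $\|u\|_2\le r$, Inequality 3 bounds the expected contribution by $\sqrt2\,r\Lambda\mathbb E|B_d|+rS$.

Otherwise, multilinearity shows that $E'(u)$ is at most the energy of one of the $(L+1)^S$ partial labelings. Select that labeling on this event and the empty one off it. Inequality 2 bounds the contribution by $O(\sqrt{\kappa/\delta})U=o(U)$. Substituting in (9) finishes the proof. ∎

**Proof of Theorem 3:** Order the sites by level, breaking ties arbitrarily. A site $i\in B_d$ has $b_i\ge\sum_{j\in B_{<d}}w_{ij}$. The main terms of Inequality 4 therefore add up to at most $\Lambda\Gamma$. Since $\sum_d|B_d|=S$, those of Inequality 5 add up to $3\sqrt{2\delta}\,U$. Hence

$$\mathbb EE(\sigma)\le\Lambda\Gamma+\big(3\sqrt{2/D}+O(D\sqrt\gamma)+o(1)\big)U.$$

Choose $D$ large, then $\gamma$ small, and finally $\kappa$, $1/S_0$ and $1/L_0$ small. ∎

## 6. A Stable Sweep

The sweep of Section 4 is discontinuous, so it lies outside the class covered by Theorem 3. A softened version shows that the bound is attained inside the class.

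**Theorem 4:** *For every $\varepsilon>0$ there are $C$, $S_0$ and $L_0$ such that for all $S\ge S_0$, $L\ge L_0$ and $w$, some randomized algorithm has expected energy at least $\Lambda\Gamma-\varepsilon U$ and satisfies $\mathbb E\|\nabla A\|_{op}^2\le(C\ln L)^C$ for every seed. In particular, it is $o(1)$-stable as $S\to\infty$ when $\ln L=S^{o(1)}$.*

**Proof:** Cut an order attaining $\Gamma$ into $J$ consecutive blocks of size at most $\lceil S/J\rceil$. Fix $\eta\in(0,1)$ and put $\beta=\Lambda/(\eta^{3/2}\sqrt S)$. The seed consists of independent centered Gaussians $\xi_{ia}$ of variance $\eta S$. Process the blocks in turn, setting

$$Z_{ia}=\sum_{j\text{ in earlier blocks}}\ \sum_bQ_{ia;jb}x_{jb},\qquad x_{ia}\propto e^{\beta(Z_{ia}+\xi_{ia})}.$$

*Energy.* Given the earlier blocks, the $Z_{ia}$ are independent Gaussians of variance $v_i=\sum_jw_{ij}\|x_j\|_2^2$, summed over those blocks. Conditional on them, Gaussian integration by parts gives

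$$\beta(v_i+\eta S)\,\mathbb E(1-\|x_i\|_2^2)=\mathbb E\langle Z_i+\xi_i,x_i\rangle\le\Lambda\sqrt{v_i+\eta S}.$$

So $\mathbb E(1-\|x_i\|_2^2)\le\eta$ at every site, and therefore

$$\mathbb E\sqrt{v_i}\ge\sqrt{b_i}-\sqrt{\lceil S/J\rceil+\eta S}.$$

Moreover $\langle Z_i+\xi_i,x_i\rangle\ge\max_a(Z_{ia}+\xi_{ia})-\ln L/\beta$, and $\mathbb E\langle\xi_i,x_i\rangle\le\Lambda\sqrt{\eta S}$. Hence

$$\mathbb E\langle Z_i,x_i\rangle\ge\mu\,\mathbb E\sqrt{v_i}-2\Lambda\sqrt{\eta S}.$$

Edges inside a block are never read and contribute zero on average. The expected energy is thus at least $\mu\Gamma-O(\sqrt{\eta+1/J+1/S})\,U$. This suffices when $\eta$ is small and $J$, $S$ and $L$ are large.

*Stability.* Differentiate in a unit direction $\dot g$, and use the norm $|z|=(\sum_i\|z_i\|_1^2)^{1/2}\ge\|z\|_2$. The update satisfies $\|\dot x_i\|_1\le2\beta\|\dot Z_i\|_\infty$.

For a block and a labeling $\sigma$, form the matrix $(Q_{i\sigma_i;j\sigma_j})$ with $i$ in the block and $j$ in earlier blocks. Let $\rho$ be the largest operator norm of these $JL^S$ matrices. Each $\dot x_j$ is $\|\dot x_j\|_1$ times a convex combination of signed coordinate vectors. By convexity and Cauchy–Schwarz,

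$$\Big(\sum_{i\in\text{block}}\|\dot Z_i\|_\infty^2\Big)^{1/2}\le\sqrt S+\rho\,|\dot x_{\text{earlier}}|.$$

Iterating over the blocks gives $\|\nabla A\|_{op}\le2J\beta\sqrt S(1+2\beta\rho)^J$ for every seed.

Each of the operator norms is 1-Lipschitz in $g$ and, by Sudakov–Fernique, has mean at most $2\sqrt S$. Concentration and a union bound give $\mathbb E\rho^{2J}\le(C_JS\ln L)^J$. The claimed bound follows. ∎

## 7. Effect of the Graph Structure

Let $S,L\to\infty$ with $\ln L=S^{o(1)}$. By Theorems 1, 3 and 4, the largest fraction of $\mathbb EE_{opt}$ that $o(1)$-stable algorithms attain in expectation on a dense graph is

$$\Gamma/\Phi+o(1).$$

By Inequality 1 it lies between $2\sqrt2/3-o(1)$ and $1$. Neither end can be improved.

**Complete graphs.** Equal splitting is optimal, so $\Phi=S\sqrt{(S-1)/2}$. Every order gives $\Gamma=\sum_{k<S}\sqrt k\sim\frac23S^{3/2}$. The fraction tends to $2\sqrt2/3$.

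**Random graphs.** Keep each edge independently with a fixed probability $p>0$. With high probability, equal splitting and the bound $\Phi\le\sqrt{SW}$ give $\Phi\sim\sqrt{p/2}\,S^{3/2}$.

With high probability, the edge counts inside and between all sets of sites are also within $o(S^2)$ of their means. Cut any order into $J$ nearly equal blocks. The $b_i$ in block $h$ sum to at most $phS^2/J^2+o(S^2)$. Applying Cauchy–Schwarz in each block and letting $J$ grow gives $\Gamma\le(\frac23\sqrt p+o(1))S^{3/2}$. The fraction is again $2\sqrt2/3$, for every $p$.

**Band graphs.** Place the sites on a line and join those at distance at most $\Delta=\lfloor\alpha S\rfloor$. The natural order gives $\Gamma\ge(S-\Delta)\sqrt\Delta$, while $\Phi\le S\sqrt\Delta$. The fraction is at least $1-\alpha$.

Thus two graphs with the same number of edges can have different gaps. What matters is how well an ordering can imitate the best fractional orientation.

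## 8. Conclusions

For Gaussian energies with many labels on dense graphs, the optimum corresponds to fractional orientations and the reach of stable algorithms corresponds to acyclic ones. One inexpensive sweep obtains about 94% of the optimum on every such graph. On complete and random graphs, no stable method improves this fraction in expectation.

The upper bound concerns only stable algorithms, so it does not cover low-degree polynomials in general or discontinuous post-processing. We have not treated planted labelings or other distributions of the potentials. Extending the threshold to these cases, and to a small fixed number of labels, remains open.
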